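\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\Phi_{\mathrm{OPT}}}
\newcommand{\sw}{\Phi_{\mathrm{sw}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Spectral Cuts of Log-Concave Densities Can Be Exponentially Bad:\\
Tight Bounds for the 1,2,3 Cheeger--Buser Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu, Miller, Walkington and Wang cut an $L$-Lipschitz probability density on $\RR^d$ by sweeping its $(1,3)$-principal eigenfunction. They prove that the cut has $(1,2)$-sparsity $O(\sqrt{dL\opt})$. We determine how far this guarantee can be improved for log-concave densities, where unweighted spectral cuts are known to be within a constant factor of optimal.

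We construct Lipschitz log-concave densities on which the sweep cut is worse than the sparsest cut by a factor $\Omega((2/\sqrt3)^d)$. We show that this is the worst case by proving the Buser inequality $\lambda_2\le O((4/3)^d\opt^2)$ for all log-concave densities. We also show that the exponent $1/2$ in the guarantee can be raised to $2/3$ at a cost linear in $d$. Every exponent in $(2/3,1]$ costs an exponential factor, and we find its base exactly.
\end{abstract}

\section{Introduction}

Spectral clustering divides a data set by thresholding an eigenvector. When the data are samples from a density $\rho$, its large-sample counterpart thresholds an eigenfunction of a Laplacian weighted by powers of $\rho$~\cite{GTS18}. Chu, Miller, Walkington and Wang~\cite{CMWW20} found powers for which this procedure has a guarantee on every $L$-Lipschitz density. They weight mass by $\rho$, cuts by $\rho^2$ and gradients by $\rho^3$. The spectral sweep cut then has sparsity $O(\sqrt{dL\opt})$, where $\opt$ is the sparsity of the best cut.

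The square root comes from their Buser inequality, which is linear in $\opt$ when $\opt$ is small. Their valley-shaped example $|x|+\epsilon$ shows that this power cannot be raised in general. Log-concave densities have no valleys. For them the unweighted Buser inequality is quadratic and independent of the dimension, so the unweighted sweep cut is a constant-factor approximation~\cite{Led04}. This suggests two questions.
\begin{enumerate}
\item On log-concave densities, is the $1,2,3$ sweep cut also a constant-factor approximation, or at least a $\mathrm{poly}(d)$-factor approximation?
\item If not, which power of $\opt$ can it guarantee at a cost polynomial in $d$?
\end{enumerate}
We answer both. The worst-case approximation ratio is $\Theta((2/\sqrt3)^d)$, and the best power is $2/3$.

\subsection{Definitions}

Throughout, $\alpha,\gamma>0$ and $\beta=(\alpha+\gamma)/2$. The main case is $(\alpha,\beta,\gamma)=(1,2,3)$. A \textbf{log-concave density} is a function $\rho:\RR^d\to\RR_{\ge0}$ with $\log\rho$ concave and $0<\int\rho<\infty$. We write $\Omega$ for the interior of its support and $\mu_p$ for the finite measure $\rho^p\,dx$. For $f$ in $BV_{\rm loc}(\Omega)$ or $H^1_{\rm loc}(\Omega)$ respectively, put
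\[
P(f)=\int_\Omega\rho^\beta\,d|Df|,\qquad \E(f)=\int_\Omega\rho^\gamma|\nabla f|^2 .
\]
For a set $A$, the quantity $P(A)=P(\one_A)$ is the integral of $\rho^\beta$ over the cut.

\begin{definition}
The \textbf{$(\alpha,\beta)$-sparsity} of a cut $A$, both of whose sides have positive mass, is
\[
\Phi(A)=\frac{P(A)}{\min(\mu_\alpha(A),\mu_\alpha(A^c))}.
\]
Its infimum over all cuts is $\opt$.
\end{definition}

\begin{definition}
Let $\HH=\{f\in H^1_{\rm loc}(\Omega)\cap L^2(\mu_\alpha):\E(f)<\infty\}$. The \textbf{$(\alpha,\gamma)$-principal eigenvalue} $\lambda_2$ is the infimum of $\E(u)/\int u^2d\mu_\alpha$ over nonzero $u\in\HH$ with $\int u\,d\mu_\alpha=0$. A minimizer $u$ is a \textbf{principal eigenfunction}. Its \textbf{spectral sweep cut} has sparsity $\sw=\inf_t\Phi(\{u>t\})$.
\end{definition}

The Cheeger inequality of~\cite[Section 4]{CMWW20} gives
\begin{equation}\label{eq:cheeger}
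\opt\le2\sqrt{\lambda_2},\qquad\text{and}\qquad \sw\le 2\sqrt{\lambda_2}\ \text{ for every principal eigenfunction.}
\end{equation}
Its proof uses only the co-area formula and Cauchy--Schwarz, and needs no Lipschitz bound.

\textbf{Additional Notation:} $S^r$ is the closed $r$-neighborhood of a set $S$, and $\BB_r$ is the closed ball of radius $r$ about the origin. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{Past Work}

\textbf{Cheeger and Buser Inequalities for Log-Concave Densities}

Buser~\cite{Bus82} reversed Cheeger's inequality on manifolds with Ricci curvature bounded below, and Ledoux~\cite{Led04} removed the dependence on dimension. For log-concave densities and $\alpha=\beta=\gamma$, the result is $\lambda_2\le C\opt^2$. De Ponti and Mondino~\cite{DM21} sharpened it and extended it to nonsmooth spaces. Milman~\cite{Mil09,Mil11} showed that even weak concentration controls $\opt$. These results weight mass, cuts and gradients by one and the same measure.

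\textbf{Weighted Inequalities for Densities}

For $(1,2,3)$, the Buser inequality of~\cite{CMWW20} is $\lambda_2\le Cd\max(L\opt,\opt^2)$. Chu, Miller and Walkington~\cite{CMW23} extended it to the weights $(\rho,R\rho,R^2\rho)$, where $R$ is a Lipschitz length scale on which $\rho$ is roughly constant. The choice $R=\rho/2L$ recovers $1,2,3$, so our examples limit their theorem too. They ask for one inequality covering both their bound and the stronger log-concave one. They also point out that the $1,2,3$ quantities vanish for Gaussians. For the densities we construct, these quantities are positive.

\textbf{Lower Bounds for Sweep Cuts in Graphs}

Guattery and Miller~\cite{GM95} built graphs on which spectral partitioning misses the sparsest cut, using symmetry to control the eigenvector. We borrow that use of symmetry. A recent preprint~\cite{Sweeps26} gives weighted graphs on which the sweeps of all eigenvectors fail. Neither construction is subject to a convexity constraint.

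\subsection{Contributions}

We contribute:
\begin{enumerate}
\item log-concave densities on which the spectral sweep cut is exponentially far from optimal;
\item a Buser inequality for log-concave densities that matches these examples; and
\item the tradeoff between the power of $\opt$ and the dependence on dimension.
\end{enumerate}
The tradeoff is governed by
\[
B_q=\frac{2}{\sqrt{(1+2q)(3-2q)}},\qquad 0\le q\le\tfrac12,
\]
which decreases strictly from $B_0=2/\sqrt3$ to $B_{1/2}=1$.

\begin{theorem}\label{thm:lower}
\textbf{Spectral Sweep Cuts Can Be Exponentially Bad:}

Let $(\alpha,\beta,\gamma)=(1,2,3)$. For all large $d$ there is a compactly supported, Lipschitz, log-concave probability density on $\RR^d$ which has a principal eigenfunction, and for which every principal eigenfunction gives
\[
\sw\ \ge\ c\,(2/\sqrt3)^d\,\opt\ >\ 0 .
\]
For each $q\in[0,\frac12)$, $L>0$ and $d\ge d_0(q)$, there is an $L$-Lipschitz density of the same kind with
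\[
\sw^{1+q}\ \ge\ c\,d^{-3}B_q^{\,d}\,L^q\,\opt\ >\ 0.
\]
\end{theorem}

\begin{theorem}\label{thm:buser}
\textbf{Weighted Buser Inequality for Log-Concave Densities:}

For all $\alpha,\gamma>0$, every log-concave density on $\RR^d$ satisfies
\[
\lambda_2\le C\Big(\frac{\beta^2}{\alpha\gamma}\Big)^{d}\,\opt^2 .
\]
For every $d\ge2$, some log-concave density has $\lambda_2\ge2(\beta^2/\alpha\gamma)^{d-1}\opt^2>0$.
\end{theorem}

The base is $4/3$ for $(1,2,3)$. By \eqref{eq:cheeger}, the first bound of Theorem~\ref{thm:lower} is therefore tight up to an absolute constant. The base is $9/8$ for $(1,\frac32,2)$, whose operator is the limit of unnormalized spectral clustering~\cite{GTS18}. It equals $1$ only in Ledoux's case $\alpha=\gamma$.

\begin{theorem}\label{thm:tradeoff}
\textbf{Matching Guarantees for Spectral Sweep Cuts:}

Let $(\alpha,\beta,\gamma)=(1,2,3)$ and $q\in[0,\frac12]$. Every $L$-Lipschitz log-concave density on $\RR^d$ satisfies
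\[
\lambda_2^{(1+q)/2}\le C\,d^{1+q}B_q^{\,d}\,L^q\,\opt .
\]
The same bound holds for $\sw^{1+q}$. In particular, $\sw\le C\,d\,L^{1/3}\opt^{2/3}$.
\end{theorem}

Thus, on $1$-Lipschitz log-concave densities, a guarantee $\sw\le e^{o(d)}\opt^{\,p}$ holds for $p=2/3$ and for no larger $p$.

\subsection{Differences from past work}

\begin{enumerate}
\item The counterexamples in~\cite{CMWW20,CMW23} show that other weightings fail, and they use a valley in the density. Ours concern the $1,2,3$ weighting itself, and they are log-concave.
\item Whether a Buser inequality needs to depend on $d$ is asked in~\cite{CMWW20}. We treat the forms of the inequality that are stronger than theirs in $\opt$, and find that the quadratic form needs exponential dependence. We make no claim about the factor $d$ in their linear term.
\item Theorem~\ref{thm:buser} involves no Lipschitz constant and allows three different weights.
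\end{enumerate}

\subsubsection{Technical Contribution}

Suppose that a density is very thin in $n$ directions. It then behaves like a low-dimensional object with three weights $m_1,m_2,m_3$, the integrals of $\rho,\rho^2,\rho^3$ over the thin directions. Cheeger's inequality uses $m_2^2\le m_1m_3$. For an exponential profile the two sides differ by $(4/3)^n$, which is the extreme case of a known reverse H\"older inequality~\cite{FMW16}. This separates $\lambda_2$ from $\opt^2$. To defeat the sweep as well, we confine the exponential profile to a tiny corner lying on the nodal line of the eigenfunction.

The upper bound must handle arbitrary cuts, for which there are no thin directions to integrate out. We turn the eigenvalue into a short-range transport from $\mu_\alpha$ into a multiple of $\mu_\gamma$. Partway along this transport, the mass fits under a multiple of $\mu_\beta$. The sharp base comes from the arithmetic--geometric mean inequality for the Jacobian.

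\section{Paper Organization}

Section~\ref{sec:buser} proves the inequality in Theorem~\ref{thm:buser}, with the key lemma in Section~\ref{sec:key}. Section~\ref{sec:tradeoff} proves Theorem~\ref{thm:tradeoff}. Section~\ref{sec:cylinder} gives the short example that completes Theorem~\ref{thm:buser}. Section~\ref{sec:counter} contains the main construction and proves Theorem~\ref{thm:lower}. Section~\ref{sec:conclusion} lists open problems.

\section{Buser Inequality for Log-Concave Densities}\label{sec:buser}

In this section we write $\mu=\mu_\alpha$ and $\nu=\mu_\beta$, and we assume $\lambda_2>0$. We prove a more flexible statement.

\begin{theorem}\label{thm:master}
Let $\rho$ be a log-concave density, let $0<t<1$, and put
\[
\kappa_t=\inf_{x,y\in\Omega}\frac{\rho^\beta((1-t)x+ty)}{\rho^{\alpha/2}(x)\,\rho^{\gamma/2}(y)},
\qquad k=\tfrac14\,\kappa_t\,(4t(1-t))^{d/2}\sqrt{\lambda_2}.
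\]
Then $\opt\ge ck$.
\end{theorem}

For $t=\gamma/2\beta$, log-concavity gives $\kappa_t\ge1$, and $4t(1-t)=\alpha\gamma/\beta^2$. This yields the inequality in Theorem~\ref{thm:buser}. In the proof we may assume $k>0$.

\subsection{Proof Strategy: Transport at Each Scale}

We first show that the $2r$-neighborhood of any set $S$ has $\nu$-measure at least $kr\mu(S)$. We then pass from neighborhoods to perimeters. Four known facts are used.

\begin{fact}[Heat smoothing]\label{f:heat}
Let $H_r$ be the heat semigroup of the log-concave measure $\nu$ at time $r^2$. If $0\le w\le1$, then $f=H_rw$ takes values in $[0,1]$, is $1/r$-Lipschitz on $\Omega$, and satisfies
\[
\int f\,d\nu=\int w\,d\nu,\qquad P(f)\le P(w),\qquad \int|f-w|\,d\nu\le2rP(w),\qquad f(x)^2\le f(y)\,e^{|x-y|^2/2r^2}.
\]
\end{fact}

The last bound is Wang's Harnack inequality~\cite{Wan97,Li16}. The others are in~\cite[Sections 2--3]{DM21}, since a log-concave measure is an $\mathsf{RCD}(0,\infty)$ space. They pass from Lipschitz $w$ to $BV$ functions by approximation: dilate slightly about a point of $\Omega$, cut off, and mollify.

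\begin{fact}[Milman~\cite{Mil09,Mil11}]\label{f:milman}
Let $\omega$ be a log-concave probability measure such that $\omega(E)\ge\frac12$ implies $\omega(E^r)\ge\frac34$. Then $\int|f-\mathrm{med}\,f|\,d\omega\le Cr\int|\nabla f|\,d\omega$ for Lipschitz $f$, and likewise for $BV$ functions.
\end{fact}

In particular, we may take $r$ to be the diameter of the support. Cheeger's argument then gives
\begin{equation}\label{eq:poinc}
\int f^2d\omega\le Cr^2\int|\nabla f|^2d\omega\quad\text{if $f$ has mean zero or vanishes on half of the mass.}
\end{equation}

\begin{fact}[Hall's theorem for measures~\cite{Str65}]\label{f:hall}
Let $\sigma,\omega$ be finite measures on $\RR^d$ with $\sigma(S)\le\omega(S^r)$ for all Borel $S$. Then $\sigma$ has a coupling with some measure $\sigma_1\le\omega$ that is supported on $\{|x-y|\le r\}$.
\end{fact}

\begin{fact}[Brenier~\cite{Bre91}, McCann~\cite{McC97}]\label{f:ot}
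Let $\sigma_0,\sigma_1$ be absolutely continuous, with equal mass and finite second moments. The coupling that minimizes mean squared distance is given by a map $T=\nabla\psi$ with $\psi$ convex. For $0\le t\le1$, the image $\sigma_t$ of $\sigma_0$ under $T_t=(1-t)\mathrm{Id}+tT$ has a density $g_t$, and
\[
g_t(T_tx)\,\det\big((1-t)I+t\nabla^2\psi(x)\big)=g_0(x)\qquad\text{for $\sigma_0$-almost every $x$.}
\]
Here $\nabla^2\psi$ is the Alexandrov Hessian.
\end{fact}

Let $3R$ be the infimum of the radii for which the normalization of $\mu$ meets the hypothesis of Fact~\ref{f:milman}. Then $0<R<\infty$, and
\begin{equation}\label{eq:top}
\inf_{m\in\RR}\int|f-m|\,d\mu\le CR\int|\nabla f|\,d\mu .
\end{equation}
The hypothesis fails at radius $2R$. So there are sets $E_1,E_2$ at distance at least $2R$, each holding at least a quarter of the mass of $\mu$.

\subsection{Expansion at One Scale}

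\begin{lemma}\label{lem:onescale}
For every Borel set $S$ and every $0<r\le R$, we have $kr\,\mu(S)\le\nu(S^{2r})$.
\end{lemma}

\begin{proof}
Every point is at distance at least $R$ from $E_1$ or from $E_2$. So some $S'\subset S$ with $\mu(S')\ge\mu(S)/2$ is at distance at least $R$ from one of them. The function $f=(1-\dist(\cdot,S')/r)_+$ vanishes on a quarter of the mass. If $\bar f$ is its mean, Cauchy--Schwarz gives $\int(f-\bar f)^2d\mu\ge\frac14\int f^2d\mu\ge\mu(S)/8$. Also $\E(f)\le r^{-2}\mu_\gamma(S^r)$. Hence
\[
\mu(S)\le\frac{8}{\lambda_2r^2}\,\mu_\gamma(S^r)\qquad\text{for all }S.
\]

Now fix $S$ and let $\sigma_0=\mu|_S$. By Fact~\ref{f:hall}, $\sigma_0$ can be moved a distance at most $r$ onto a measure $\sigma_1\le 8\mu_\gamma/(\lambda_2r^2)$. Apply Fact~\ref{f:ot} to this pair. The mean squared displacement of $T$ is at most $r^2$, so Markov's inequality gives $\sigma_t(S^{2r})\ge\frac34\mu(S)$. The Jacobian equation at time $1$ gives
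\[
\det\nabla^2\psi(x)\ge\frac{\lambda_2r^2}{8}\cdot\frac{\rho^\alpha(x)}{\rho^\gamma(Tx)} .
\]
Each eigenvalue $s\ge0$ of $\nabla^2\psi(x)$ satisfies $1-t+ts\ge\sqrt{4t(1-t)s}$. Therefore
\[
g_t(T_tx)\le\frac{\rho^\alpha(x)}{(4t(1-t))^{d/2}\sqrt{\det\nabla^2\psi(x)}}
\le\frac{\sqrt8\,\rho^{\alpha/2}(x)\rho^{\gamma/2}(Tx)}{(4t(1-t))^{d/2}\sqrt{\lambda_2}\,r}
\le\frac{\rho^\beta(T_tx)}{\sqrt2\,kr}.
\]
So $\sqrt2\,kr\,\sigma_t\le\nu$. Evaluate both sides on $S^{2r}$ and use $\frac34\sqrt2>1$.
\end{proof}

\subsection{Key Technical Lemma: From Neighborhoods to Perimeters}\label{sec:key}

The next lemma is in the spirit of Gustin's boxing inequality and the Meyers--Ziemer trace theorem~\cite{Gus60,MZ77}. Their covering arguments need a doubling measure and lose factors that depend on $d$. We instead simplify the cut by repeated minimization, an idea related to the hierarchical decompositions of~\cite{TNV04}.

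\begin{lemma}\label{lem:key}
For every $w\ge0$,
\[
k\int w\,d\mu\le C\Big(P(w)+\frac1R\int w\,d\nu\Big).
\]
\end{lemma}

\begin{proof}
By the co-area formula it suffices to treat $w=\one_A$ with $P(A)<\infty$. Fix an integer $J$ and put $r_j=2^{-j}R$.

\emph{Step 1: simplifying the cut.} Let $A_{J+1}=A$. For $j=J,\dots,0$, let $A_j$ minimize $P(E)+\nu(A_{j+1}\setminus E)/r_j$ over $E\subset A_{j+1}$. A minimizer exists by local $BV$ compactness and lower semicontinuity, since $\nu$ is finite. Comparing with $E=A_{j+1}$ and telescoping gives
\begin{equation}\label{eq:tele}
\sum_{j=0}^J\frac{\nu(A_{j+1}\setminus A_j)}{r_j}\le P(A).
\end{equation}
Minimality also gives $P(A_j)\le P(E)+\nu(A_j\setminus E)/r_j$ for all $E\subset A_j$. Let $\varphi$ be Lipschitz with values in $[0,1]$. Apply this inequality to the superlevel sets of $(1-\varphi)\one_{A_j}$, integrate over the levels in $(0,1)$, and use the product rule. We get
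\[
\int\varphi\rho^\beta\,d|D\one_{A_j}|\le\int_{A_j}\Big(|\nabla\varphi|+\frac{\varphi}{r_j}\Big)d\nu .
\]
A second use of the product rule gives
\begin{equation}\label{eq:local}
P(\varphi\one_{A_j})\le\int_{A_j}\Big(2|\nabla\varphi|+\frac\varphi{r_j}\Big)d\nu .
\end{equation}

\emph{Step 2: covering from coarse to fine.} Start with $W_0=\emptyset$. Given $W_j$, put $b_j=\nu(A_j\setminus W_j)/r_j$. For $j\le J$, with the convention $\dist(\cdot,\emptyset)=\infty$, put
\[
w_j=\min\Big(1,\frac{\dist(\cdot,W_j)}{r_j}\Big)\one_{A_j},\quad
f_j=H_{r_j/48}\,w_j,\quad G_j=\{x\in\Omega: f_j(x)\ge\tfrac12\},\quad W_{j+1}=W_j^{r_j}\cup G_j .
\]
By \eqref{eq:local}, $P(w_j)\le3b_j$. On $A_j\setminus W_{j+1}$ we have $w_j=1$ and $f_j<\frac12$. So Fact~\ref{f:heat} gives
\[
\nu(A_j\setminus W_{j+1})\le2\int|f_j-w_j|\,d\nu\le\frac{r_jb_j}{4}.
\]
It follows that $b_{j+1}\le2\nu(A_{j+1}\setminus A_j)/r_j+b_j/2$. Summing and using \eqref{eq:tele},
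\begin{equation}\label{eq:sum}
\sum_{j=0}^{J+1}b_j\le4P(A)+\frac{2\nu(A)}{R}.
\end{equation}

\emph{Step 3: measuring the cover.} After $G_j$ is added, it is enlarged by $r_{j+1}+\dots+r_J<r_j$ in total. So $W_{J+1}\subset\bigcup_jG_j^{r_j}$. The Harnack inequality gives $f_j\ge c$ on $G_j^{3r_j}\cap\Omega$. By Lemma~\ref{lem:onescale},
\[
k\,\mu(G_j^{r_j})\le\frac{\nu(G_j^{3r_j})}{r_j}\le\frac C{r_j}\int w_j\,d\nu\le Cb_j .
\]
Hence $k\mu(W_{J+1})\le C(P(A)+\nu(A)/R)$. Finally, \eqref{eq:sum} shows that $\nu(A\setminus W_{J+1})=r_{J+1}b_{J+1}\to0$ as $J\to\infty$. Since $\mu$ is finite and absolutely continuous with respect to $\nu$, also $\mu(A\setminus W_{J+1})\to0$.
\end{proof}

\subsection{Bounding the Sparsity (Proof of Theorem~\ref{thm:master})}

Let $P(A)<\infty$, and put $f=H_R\one_A$ and $w=|\one_A-f|$. By Fact~\ref{f:heat}, $P(w)\le2P(A)$ and $\int w\,d\nu\le2RP(A)$. Lemma~\ref{lem:key} then gives $k\int w\,d\mu\le CP(A)$.

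Let $\tilde f=\min(1,(3f-1)_+)$, so that $|\tilde f-\one_A|\le3w$. Its gradient is at most $3/R$, and vanishes almost everywhere outside $\{\frac13<f<\frac23\}$. On that set $w\ge\frac13$, so $|\nabla\tilde f|\le9w/R$. Applying \eqref{eq:top} to $\tilde f$,
\[
\min(\mu(A),\mu(A^c))=\inf_m\int|\one_A-m|\,d\mu\le C\int w\,d\mu\le\frac{CP(A)}k .
\]
This proves the theorem. \qed

\section{Improved Guarantees for Sweep Cuts (Proof of Theorem~\ref{thm:tradeoff})}\label{sec:tradeoff}

Let $(\alpha,\beta,\gamma)=(1,2,3)$, let $\rho$ be $L$-Lipschitz and log-concave, and assume $\lambda_2>0$. Put $\delta(x)=\dist(x,\Omega^c)$ and $\vartheta=\sqrt{\lambda_2}/(28dL)$.

\begin{lemma}\label{lem:dist}
On $\Omega$ we have $\vartheta L\delta\le\rho\le L\delta$. In particular, $\vartheta\le1$.
\end{lemma}

\begin{proof}
The upper bound is the Lipschitz condition. For the lower bound, suppose that $\rho\ge\rho(x)/2$ on $x+\BB_r$. Since $\rho(x+v)\rho(x-v)\le\rho(x)^2$, we also have $\rho\le2\rho(x)$ there. This ball contains two balls of radius $r/2$ with disjoint interiors. On each, the distance to the boundary has unweighted Rayleigh quotient $2(d+1)(d+2)/r^2\le12d^2/r^2$. A combination of these two functions has $\mu_1$-mean zero, so $\lambda_2\le192\,d^2\rho(x)^2/r^2$.

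Consequently some point within distance $14d\rho(x)/\sqrt{\lambda_2}$ of $x$ has density below $\rho(x)/2$. Iterating, we converge to a zero of $\rho$ within twice that distance.
\end{proof}

We claim that
\begin{equation}\label{eq:claim}
\opt\ge c\,d^{-1}B_q^{-d}\,\vartheta^q\sqrt{\lambda_2}.
\end{equation}
This rearranges to the theorem, and \eqref{eq:cheeger} gives the statements about $\sw$.

If $\vartheta<e^{-d}$, then \eqref{eq:claim} follows from $\opt\ge cB_0^{-d}\sqrt{\lambda_2}$, because $B_0/B_q\le\sqrt{1+2q}\le e^q$. So assume $\vartheta\ge e^{-d}$. Take $t=(3-2q)/4$, for which $4t(1-t)=B_q^{-2}$ and $2(1-t)=q+\frac12$. By Theorem~\ref{thm:master}, it suffices to show $\kappa_t\ge c\vartheta^q/d$.

Fix $x,y\in\Omega$ and let $a(s)=\rho((1-s)x+sy)/\rho(y)$. This function is log-concave with $a(1)=1$, and we must bound $a(t)^2/\sqrt{a(0)}$ from below. If $a(0)\ge\vartheta$, this ratio is at least $a(0)^q\ge\vartheta^q$. If $a(0)<\vartheta$, put $s=1/(4d)$. Since $\delta$ is concave on $\Omega$, Lemma~\ref{lem:dist} gives $a(s)\ge s\vartheta$. Log-concavity on $[s,1]$ now gives
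\[
a(t)^2\ge(s\vartheta)^{(q+1/2)/(1-s)}\ge(s\vartheta)^{q+1/2+2s}\ge c\,s\,\vartheta^{q+1/2},
\]
where we used $(s\vartheta)^{2s}\ge s^{2s}e^{-1/2}\ge c$. Dividing by $\sqrt{a(0)}\le\sqrt\vartheta$ finishes the proof. \qed

\section{The Base in the Buser Inequality Is Optimal: An Example}\label{sec:cylinder}

We prove the second statement of Theorem~\ref{thm:buser}. Let $\rho(z,y)=e^{-|y|/\epsilon}$ on $[0,\pi]\times\BB_{a\epsilon}\subset\RR\times\RR^{d-1}$, and zero elsewhere. Put $m_p=\int_{\BB_a}e^{-p|y|}dy$. The cut $z=\pi/2$ shows that $\opt\le2m_\beta/(\pi m_\alpha)$.

After rescaling $y$, the Rayleigh quotient on the fixed domain $[0,\pi]\times\BB_a$ is
\[
\frac{\int e^{-\gamma|y|}\big(|\partial_zu|^2+\epsilon^{-2}|\nabla_yu|^2\big)}{\int e^{-\alpha|y|}u^2}.
\]
The function $\cos z$ gives $\lambda_2\le m_\gamma/m_\alpha$. As $\epsilon\to0$, normalized minimizers are therefore bounded in $H^1$. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to a nonzero, mean-zero function of $z$ alone. Such a function has quotient at least $m_\gamma/m_\alpha$, so $\lambda_2\to m_\gamma/m_\alpha$. Thus $\opt>0$ by Section~\ref{sec:buser}, and
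\[
\liminf_{\epsilon\to0}\frac{\lambda_2}{\opt^2}\ge\frac{\pi^2}4\cdot\frac{m_\alpha m_\gamma}{m_\beta^2}\ \xrightarrow{a\to\infty}\ \frac{\pi^2}{4}\Big(\frac{\beta^2}{\alpha\gamma}\Big)^{d-1}.
\]
Since $\pi^2/4>2$, this proves the statement. It gives no lower bound for sweep cuts, because the cut we used is a level set of $\cos z$.

\section{A Log-Concave Density on Which the Sweep Cut Fails}\label{sec:counter}

We now prove Theorem~\ref{thm:lower}. Let $(\alpha,\beta,\gamma)=(1,2,3)$, $\mu=\mu_1$ and $n=d-2$. Replacing $\rho$ by $a\rho(\cdot/s)$ multiplies $L$, $\sqrt{\lambda_2}$ and every sparsity by $a/s$, and multiplies the mass by $as^d$. So we need not normalize the mass or the Lipschitz constant.

Fix $q\in[0,\frac12)$. The construction uses a small absolute constant $\eta\le1/20$, chosen in Lemma~\ref{lem:small}. Constants that depend on $\eta$ carry it as a subscript. All statements are for $n$ large in terms of $q$ and $\eta$.

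\subsection{The density function}

Put
\[
a_0=\frac n{3-2q},\qquad a_1=\frac n{1+2q},\qquad M=a_1-a_0 .
\]
Then $M\le n$, and $M$ is a fixed positive multiple of $n$. For $s\in\RR$ and $y\in\RR^n$, define the jointly log-concave profile
\[
G(s,y)=\min\big(1,e^{a_0+s-a_1|y|}\big).
\]
On the unit ball, $G\ge e^{-M}$ for $s\ge0$, and $G=1$ for $s\ge M$. Let
\[
m_p(s)=\frac1{|\BB_1|}\int_{\BB_1}G(s,y)^pdy,\qquad
Z_p=\frac1{|\BB_1|}\int_{\RR^n}e^{p(a_0-a_1|y|)}dy=\frac{e^{pa_0}\,n!}{(pa_1)^n}.
\]

\begin{lemma}\label{lem:moments}
We have $m_1(0)\ge e^{-M}$ and $e^{-2M}m_1(0)\le m_3(0)\le e^{-1.4M}$. Moreover,
\[
\frac{Z_2^2}{m_1(0)m_3(0)}\le Cn\,e^{-2qM}B_q^{-2n},
\]
and the factor $n$ can be omitted when $q=0$.
\end{lemma}

\begin{proof}
The two lower bounds follow from $G\ge e^{-M}$. By Stirling's formula,
\[
m_3(0)\le m_{3-2q}(0)\le Z_{3-2q}\le C\sqrt n\,(a_0/a_1)^n.
\]
Since $a_0+a_1\le4n/3$, we have $n\log(a_1/a_0)\ge2nM/(a_0+a_1)\ge1.5M$. This gives $m_3(0)\le e^{-1.4M}$.

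Next, $G(0,y)=1$ for $|y|\le a_0/a_1$, so $m_3(0)\ge(a_0/a_1)^n$. The ratio in the lemma is therefore at most $Cn\,e^{4a_0+M-2n}(n^2/4a_0a_1)^n$. Here $4a_0+M-2n=-2qM$ and $n^2/4a_0a_1=B_q^{-2}$.

Finally, let $\Gamma$ be a sum of $n$ independent standard exponential variables. Polar coordinates give $m_p(0)\ge Z_p\Pr[pa_0\le\Gamma\le pa_1]$. For $q=0$ and $p=1,3$, the intervals are $[n/3,n]$ and $[n,3n]$, and both probabilities tend to $\frac12$. Since $Z_2^2/Z_1Z_3=(3/4)^n$, the last claim follows.
\end{proof}

We use four lengths:
\[
h=\eta\sqrt{\frac{m_3(0)}{m_1(0)}},\qquad b=(M+1)h,\qquad \epsilon=\frac{e^{-M}}{n^3},\qquad\tau=\frac\epsilon{n^2}.
\]
By Lemma~\ref{lem:moments}, $\eta n^3\epsilon\le h\le b\le e^{-M/6}$. Write points of $\RR^d$ as $(x,y)$, with $x=(w,z)\in\RR^2$ and $y\in\RR^n$.

\begin{definition}
Let $D=\{(w,z):|w|\le z\le\pi/2\}$ and $K=D\times\BB_\epsilon$. The density is $\rho=g\chi$, where
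\[
g(w,z,y)=G(z/h,\,y/\epsilon),\qquad\chi=\big(1-\dist(\cdot,K)/\tau\big)_+ .
\]
\end{definition}

Both factors are log-concave and at most $1$. We have $|\nabla\log g|\le2n/\epsilon$, so $\rho$ is $L$-Lipschitz with $L=2n^5e^M$. Also $g\ge e^{-M-1}$ on $\Omega$, and $\rho=1$ on the convex set $K_+=K\cap\{z\ge b\}$.

From now on we divide Lebesgue measure in $y$ by $|\BB_\epsilon|$. This changes no sparsity and no Rayleigh quotient.

\subsection{Proof Overview}

Outside the corner $\{z<b\}$ and the thin layer $\Omega\setminus K$, the density is uniform over the triangle $D$. The first nonzero Neumann eigenvalue of $D$ is $2$. It is simple, with eigenfunction
\[
v(w,z)=\sin w\,\sin z .
\]
Indeed, reflecting $D$ across $z=\pi/2$ gives a square whose first eigenspace is spanned by $\cos(z\pm w)$. Only the multiples of $v$ in this space are even under the reflection.

We show that the corner contains a very sparse cut but supports no function of small Rayleigh quotient. The principal eigenfunction therefore stays close to $v$. It is odd in $w$ and small on almost all of the corner, so none of its level sets isolates the corner.

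\subsection{The corner has a sparse cut and a large eigenvalue}

The set $A=\{z<h\}$ has $\mu(A)\ge h^2m_1(0)$, $\mu(A^c)\ge1$ and $P(A)\le3h\cdot e^2Z_2$. Hence $\opt\le C_\eta Z_2/\sqrt{m_1(0)m_3(0)}$. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:sparse}
L^q\opt\le C_\eta n^3B_q^{-n},\qquad\text{and}\qquad\opt\le C_\eta B_0^{-n}\ \text{ if }q=0 .
\end{equation}

We next show that the layer $\Omega\setminus K$ is negligible.

\begin{lemma}\label{lem:layer}
For nonnegative $f\in L^1(\mu)$, and for $f\in\HH$, we have respectively
\[
\int_{\Omega\setminus K}f\,d\mu\le\frac Cn\Big(P(f)+\int f\,d\mu\Big),\qquad
\int_{\Omega\setminus K}f^2d\mu\le\frac Cn\Big(\E(f)+\int f^2d\mu\Big).
\]
In particular, $\mu(\Omega\setminus K)\le C/n$.
\end{lemma}

\begin{proof}
Let $x_0$ be the incenter of $D$ and let $X(x,y)=(x-x_0,\,y/\epsilon)$. On $\Omega$ we have $|X|\le C$ and $|\dv(gX)|\le Cng/\epsilon$. If $(x',y')$ is the point of $K$ nearest to $(x,y)$, then
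\[
X\cdot(x-x',y-y')\ge c|x-x'|+|y-y'|.
\]
So $X\cdot\nabla\chi\le-c/\tau$ on $\Omega\setminus K$. Integrate $f$ by parts against the field $(\chi-s)_+^2\,gX$, which has compact support in $\Omega$, and let $s\downarrow0$. This gives
\[
\frac c\tau\int_{\Omega\setminus K}f\,d\mu\le C\int g\chi^2\,d|Df|+\frac{Cn}\epsilon\int f\,d\mu .
\]
The first bound follows, since $g\chi^2\le e^{M+1}\rho^2$, $\tau e^M=n^{-5}$ and $n\tau/\epsilon=1/n$. For the second, apply the first to $f^2$ and use $P(f^2)\le\E(f)+\int f^2d\mu$.
\end{proof}

\begin{lemma}\label{lem:corner}
Put $\theta=20\eta^2$. If $f\in\HH$ vanishes for $z\ge\eta$, then $\int f^2d\mu\le\theta\,\E(f)$.
\end{lemma}

\begin{proof}
Fix $x=(w,z)\in D$. Write $m_p=m_p(z/h)$ and $J(x)=\int_{\BB_\epsilon}g^3|\nabla f|^2dy$. For $1\le p\le3$, let $f_p(x)$ and $V_p(x)$ be the mean and variance of $f(x,\cdot)$ under the log-concave probability measure $g^pdy/m_p$ on $\BB_\epsilon$. On $K$ we have $g^p\le e^{(3-p)M}g^3$ and $m_p\ge e^{-(p-1)M}m_1$. So \eqref{eq:poinc} gives
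\[
V_p\le\frac{C\epsilon^2e^{2M}J}{m_1}=\frac{CJ}{n^6m_1},\qquad V_3\le\frac{C\epsilon^2J}{m_3}.
\]
Since $\partial_pf_p=\Cov_p(f,\log g)$ and $|\log g|\le n$, we get $m_1(f_1-f_3)^2\le Cn^{-4}J$. Therefore
\begin{equation}\label{eq:fiber}
\int_{\BB_\epsilon}gf^2dy=m_1(V_1+f_1^2)\le2m_1f_3^2+Cn^{-4}J .
\end{equation}
Next, $\partial_zf_3=(\partial_zf)_3+3\Cov_3(f,\partial_z\log g)$ and $|\partial_z\log g|\le1/h$. Hence
\[
m_3|\partial_zf_3|^2\le(1+C\epsilon/h)^2J\le2J .
\]
For fixed $w$, integrate $\partial_zf_3$ from $z$ to $\eta$, where $f_3$ vanishes. Cauchy--Schwarz gives
\[
\int_Dm_1f_3^2\,dx\le2I\int_DJ\,dx,\qquad I=\iint_{0<z<z'<\eta}\frac{m_1(z/h)}{m_3(z'/h)}\,dz\,dz' .
\]

The region $z'\ge Mh$ contributes at most $\eta^2/2$ to $I$, because there the integrand is at most $1$. For $0\le s\le M$ we have $m_1(s)\le m_1(0)e^s$. By Pr\'ekopa's theorem $m_3$ is log-concave, and $m_3(M)=1$. So $m_3(s)\ge m_3(0)^{1-s/M}\ge m_3(0)e^{1.4s}$. The region $z'\le Mh$ thus contributes at most
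\[
h^2\,\frac{m_1(0)}{m_3(0)}\int_0^\infty e^{-0.4s}ds=2.5\eta^2 .
\]
So $I\le3\eta^2$, and \eqref{eq:fiber} gives $\int_Kf^2d\mu\le(12\eta^2+Cn^{-4})\E(f)$. Lemma~\ref{lem:layer} bounds the rest of the integral.
\end{proof}

\subsection{The principal eigenfunction is odd}

\begin{lemma}\label{lem:eigen}
A principal eigenfunction exists, and $\lambda_2\to2$ as $n\to\infty$. Every principal eigenfunction $u$ is odd in $w$. There is $t_*>0$, depending only on $\eta$, such that if $\int u^2d\mu=1$ then
\[
\mu(K_+\cap\{u>t_*\})=\mu(K_+\cap\{u<-t_*\})\ge c_\eta .
\]
\end{lemma}

\begin{proof}
We have $\mu(\Omega\setminus K_+)\to0$, and $v$ has mean zero by symmetry. Testing with $v$ gives $\lambda_2\le2+o(1)\le3$. Restriction to $K$ is compact from $\HH$ to $L^2(\mu)$ by Rellich's theorem. Restriction to $\Omega\setminus K$ has norm $O(n^{-1/2})$ by Lemma~\ref{lem:layer}. So the spectrum of the form $\E$ is discrete below $cn$, and $\lambda_2$ is attained.

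Let $u$ be a normalized principal eigenfunction. It satisfies $\int\rho^3\nabla u\cdot\nabla f=\lambda_2\int uf\,d\mu$ for all $f\in\HH$. If $\varphi=\varphi(z)$ is Lipschitz and $f$ is $u$ or $(u-t)_+$, testing with $\varphi^2f$ gives
\begin{equation}\label{eq:energy}
\E(\varphi f)=\lambda_2\int\varphi^2uf\,d\mu+\int(\varphi')^2f^2d\mu_3 .
\end{equation}
Take $f=u$ and $0<s\le\eta/2$, and let $\varphi$ fall linearly from $1$ to $0$ on $[s,2s]$. Since $3\theta\le\frac12$, Lemma~\ref{lem:corner} lets us absorb the first term on the right. So
\begin{equation}\label{eq:cacc}
\max\Big(\int_{z<s}|\nabla u|^2d\mu_3,\ \frac1\theta\int_{z<s}u^2d\mu\Big)\le\E(\varphi u)\le\frac2{s^2}\int_{s<z<2s}u^2d\mu_3 .
\end{equation}

Now take any sequence of normalized principal eigenfunctions $u_n$ with $n\to\infty$. Let $\bar u_n(x)$ be the average of $u_n(x,\cdot)$ over $\BB_\epsilon$. By \eqref{eq:poinc}, $\int_{K_+}(u_n-\bar u_n)^2\le C\epsilon^2$. The $H^1$ norm of $\bar u_n$ on $D\cap\{z\ge b\}$ is at most $2$. Along a subsequence, $\lambda_2$ tends to some $\lambda\le2$ and $\bar u_n$ tends to some $U\in H^1(D)$. The convergence is weak in $H^1$ and strong in $L^2$ on $D\cap\{z\ge s\}$, for every $s>0$.

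Test the equation for $u_n$ with a fixed smooth function of $x$. The complement of $K\cap\{z\ge s\}$ has $\mu$-measure at most $s^2+o(1)$, so by Cauchy--Schwarz it contributes $O(s)+o(1)$. Letting $n\to\infty$ and then $s\to0$, we find that $U$ solves the Neumann problem on $D$ with eigenvalue $\lambda$. The same argument gives $\int_DU=0$. Hence $U=\xi v$ for a scalar $\xi$. Lemma~\ref{lem:layer} and \eqref{eq:cacc} with $s=\eta/2$ give
\[
1=\int u_n^2\,d\mu\le C_\eta\int_{K\cap\{z\ge\eta/2\}}u_n^2+o(1).
\]
So $|\xi|\ge c_\eta$, and therefore $\lambda=2$.

The even part of a principal eigenfunction is zero or is itself a principal eigenfunction. Even functions cannot converge to $\xi v$, so for large $n$ the even part is zero. The last claim holds because every sequence $u_n$ has a subsequence converging as above to some $\xi v$ with $|\xi|\ge c_\eta$.
\end{proof}

\subsection{The eigenfunction is small in the corner}

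The sparse sets in the corner have exponentially small mass, so convergence in $L^2$ does not rule them out as level sets. We need a stronger estimate. Its proof combines hole filling~\cite{Wid71} with an iteration in the style of De Giorgi.

\begin{lemma}\label{lem:small}
If $\eta$ is a small enough absolute constant, every normalized principal eigenfunction satisfies
\[
\mu(\{|u|>t_*\}\cap\{z<2b\})\le C_\eta e^{-5M}.
\]
\end{lemma}

We use the following partitions. For $\epsilon\le\ell\le1$, take the Voronoi regions $V\subset\RR^2$ of a maximal $\ell$-separated subset of $D$. Call the sets $(V\times\RR^n)\cap\Omega$ the \emph{$\ell$-cells}. Each is convex, has diameter at most $C\ell$, and meets $K$ in volume at least $c\ell^2$.

\begin{proof}
Let $F(s)=\int_{z<s}|\nabla u|^2d\mu_3$ and let $b\le s\le\eta/2$. A line parallel to the $w$-axis meets $\Omega\cap\{s<z<2s\}$ in length at most $5s$. On this line $u$ is odd, and $\rho^3$ is even and log-concave. So \eqref{eq:poinc} gives
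\begin{equation}\label{eq:odd}
\int_{s<z<2s}u^2d\mu_3\le Cs^2\big(F(2s)-F(s)\big).
\end{equation}
With \eqref{eq:cacc}, this yields $F(s)\le(1-c)F(2s)$. Iterating from $F\le3$, we get $F(4b)\le C_\eta b^{5\sigma}\le b^{4\sigma}$. Here $\sigma\in(0,1)$ is an absolute constant that does not depend on $\eta$. By \eqref{eq:odd} and Markov's inequality,
\[
\mu_3(\{u>b^\sigma\}\cap\{b<z<4b\})\le Cb^{2+2\sigma}.
\]
Put $\ell=b/n^2\ge\epsilon$. An $\ell$-cell $Q\subset\{b<z<4b\}$ has $\mu_3(Q)\ge cb^2/n^4$. As $b$ is exponentially small, $u\le b^\sigma$ on at least half of $Q$. By \eqref{eq:poinc},
\begin{equation}\label{eq:cell}
\int_Q(u-t)_+^2\,d\mu_3\le C\ell^2\int_Q|\nabla(u-t)_+|^2d\mu_3\qquad\text{for all }t\ge b^\sigma .
\end{equation}

Let $N=\lfloor\sigma M/6\rfloor$. For $0\le j\le N$, put
\[
t_j=2^jb^\sigma,\qquad s_j=\Big(3-\frac jN\Big)b,\qquad f_j=(u-t_j)_+,\qquad
Y_j=\int_{z<s_j}\Big(\rho^3|\nabla f_j|^2+\frac{\rho f_j^2}\theta\Big).
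\]
For $j<N$, let $\varphi_j(z)$ fall linearly from $1$ to $0$ on $[s_{j+1},(s_j+s_{j+1})/2]$. Lemma~\ref{lem:corner} gives $Y_{j+1}\le2\E(\varphi_jf_{j+1})$. We bound this energy by \eqref{eq:energy}.

Since $uf_{j+1}=u(u-2t_j)_+\le f_j^2$, the first term in \eqref{eq:energy} is at most $3\theta Y_j$. The $\ell$-cells that meet the support of $\varphi_j'$ lie in $\{b<z<s_j\}$, because $C\ell<b/2N$. By \eqref{eq:cell}, the second term is therefore at most $C(N\ell/b)^2Y_j\le Cn^{-2}Y_j$. Altogether,
\[
Y_{j+1}\le7\theta\,Y_j .
\]
Now fix $\eta$ so small that $(7\theta)^{\sigma/6}\le e^{-5}$. Since $Y_0\le3+1/\theta$, we get $Y_N\le C_\eta e^{-5M}$. Also $t_N\le(2/e)^{\sigma M/6}\le t_*/2$. Markov's inequality for $f_N$ gives the bound for $\{u>t_*\}$, and oddness gives it for $\{u<-t_*\}$.
\end{proof}

\subsection{No level set is sparse (Proof of Theorem~\ref{thm:lower})}

Since $\eta$ is now fixed, all constants are absolute. Let $u$ be a normalized principal eigenfunction, and let $A=\{u>t\}$ be a cut with $P(A)<\infty$. We show that $\Phi(A)\ge c$. Fact~\ref{f:milman} on the convex set $K_+$, which has bounded diameter, gives
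\begin{equation}\label{eq:bulk}
P(A)\ge c\min\big(\mu(A\cap K_+),\,\mu(K_+\setminus A)\big).
\end{equation}
If $|t|\le t_*$, both masses are at least $c$ by Lemma~\ref{lem:eigen}. Since $\mu(\Omega)\le C$, we get $\Phi(A)\ge c$.

Suppose that $t>t_*$. Then $\mu(K_+\setminus A)\ge c$, so \eqref{eq:bulk} gives $\mu(A\cap K_+)\le CP(A)$. Next, take an $\epsilon$-cell that meets $\{z\le b\}$, and let $Q$ be the interior of its intersection with $K$. Then $Q$ is convex, lies in $\{z<2b\}$, and has
\[
\mu(Q)\ge c\epsilon^2e^{-M}=cn^{-6}e^{-3M}.
\]
By Lemma~\ref{lem:small}, $A$ occupies less than half of $Q$. So Fact~\ref{f:milman} gives
\[
\mu(A\cap Q)\le C\epsilon\int_Q\rho\,d|D\one_A|\le C\epsilon e^M\int_Q\rho^2\,d|D\one_A| .
\]
Sum over these cells and use $\epsilon e^M\le1$. Together with the bound on $K_+$, this gives $\mu(A\cap K)\le CP(A)$. Lemma~\ref{lem:layer} then gives $\mu(A)\le CP(A)$. If $t<-t_*$, the same argument applies to $A^c$.

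Hence $\sw\ge c$. Comparing with \eqref{eq:sparse}, and using $B_q^2\le4/3$ to replace $n$ by $d$, proves both bounds of the theorem. Finally, $\opt>0$ by Theorem~\ref{thm:buser}, since $\lambda_2\to2$. \qed

\section{Conclusion and Future Directions}\label{sec:conclusion}

The $1,2,3$ weights give a guarantee on every Lipschitz density, but they give up the constant-factor guarantee that equal weights have on log-concave densities. We have shown that the loss is $\Theta((2/\sqrt3)^d)$. We have also shown that $\opt^{2/3}$ is the best power available on this class without an exponential factor.

For $0<q<\frac12$, our upper and lower bounds differ by a polynomial in $d$. We do not know whether the factor $d$ is needed at $q=\frac12$. Our examples also leave open what happens when the length scale $R$ of~\cite{CMW23} is taken as large as possible, in place of $\rho/2L$. It would be interesting to know whether that sweep cut is a $\mathrm{poly}(d)$-approximation on log-concave densities.

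\end{document}
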